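\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{A Counterexample to a Conjecture for a Hypergraph Edge Coloring Problem, and a Sharp Replacement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ consist of a bipartite multigraph on jobs and machines, with the machines split into two non-empty groups, together with hyperedges that each contain one job and one whole group. Kis, de Werra and Kubiak conjectured that the edge chromatic number $\chi'(H)$ and its fractional version $\chi'_f(H)$ satisfy $\chi'(H)=\lceil\chi'_f(H)\rceil$. This equality is the main result of arXiv:2006.06393. Its proof cannot be simplified or repaired, because the equality is false: we give a hypergraph with ten jobs and ten machines for which $\chi'_f=5$ and $\chi'=6$, and we locate the faulty step. We then give short proofs of two statements that do hold. The first is the integrality of the optimal value of the auxiliary linear program of that paper. The second is that $\lceil\chi'_f(H)\rceil$ colors always suffice for all hyperedges and all but at most one edge of $H$.
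\end{abstract}

\section{The conjecture}

Let $\J$ be a set of jobs, and let $\M$ be a set of machines partitioned into non-empty groups $\G_1$ and $\G_2$. The hypergraph $H$ on $\M\cup\J$ has $b_{jh}$ copies of the \emph{edge} $\{j,h\}$ and $a_{j\ell}$ copies of the \emph{hyperedge} $\{j\}\cup\G_\ell$. Here and below $j\in\J$, $h\in\M$ and $\ell\in\{1,2\}$. Put $\Delta_\ell=\sum_j a_{j\ell}$.

A \emph{matching} is a set of pairwise disjoint edges and hyperedges. A \emph{fractional coloring with $T$ colors} assigns non-negative weights with sum $T$ to the matchings, so that the matchings containing any given edge or hyperedge have total weight equal to its multiplicity. It is a \emph{coloring} if the weights are integers. The least possible values of $T$ are $\chi'_f(H)$ and $\chi'(H)$ respectively. The problem models timetables with lectures for groups of classes \cite{ADW}, and preemptive open shops with multiprocessor operations \cite{DWKK,KDWK}. The following conjecture comes from \cite{KDWK}; we quote it from \cite{K}.

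\begin{conjecture}\label{conj}
$\chi'(H)=\lceil\chi'_f(H)\rceil$ for every such hypergraph $H$.
\end{conjecture}

As in \cite{DWKK,KDWK,K}, we sort the matchings of a fractional coloring into four parts. A matching is in part (a) if it has a hyperedge on $\G_1$ only, in (b) if it has hyperedges on both groups, in (c) if it has a hyperedge on $\G_2$ only, and in (d) if it has no hyperedge. If (b) has weight $r$ and (d) has weight $w$, then (a) and (c) have weights $\Delta_1-r$ and $\Delta_2-r$. Let $x_{j\ell}$ be the weight of $\{j\}\cup\G_\ell$ in (b), and let $y_{jh}$ be the weight of $\{j,h\}$ in (d). Write
\[
y(h)=\sum_j y_{jh},\qquad y(j)=\sum_h y_{jh},\qquad y(j,\ell)=\sum_{h\notin\G_\ell}y_{jh},
\]
and likewise for $b$. Note that the last sum is over the machines \emph{outside} $\G_\ell$. The load of a vertex in a part is at most the weight of that part, so we obtain a solution of the following system $S(T)$:
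\begin{gather}
w-r=T-\Delta_1-\Delta_2, \label{S1}\\
0\le y_{jh}\le b_{jh},\qquad y(h)\le w,\qquad y(j)\le w, \label{S2}\\
b(h)-y(h)\le\Delta_\ell-r\qquad (h\notin\G_\ell), \label{S3}\\
b(j,\ell)-y(j,\ell)+a_{j\ell}-x_{j\ell}\le\Delta_\ell-r, \label{S4}\\
0\le x_{j\ell}\le a_{j\ell},\qquad x_{j1}+x_{j2}\le r, \label{S5}\\
\textstyle\sum_j x_{j\ell}=r. \label{S6}
\end{gather}

Kubiak \cite{K} takes $T=\lceil\chi'_f(H)\rceil$ and considers the program $\ell p$ that minimizes $r$ subject to $S(T)$ and an integer lower bound on $r$. Theorem~1 of \cite{K} makes two assertions: the optimal $r$ is an integer, and $\ell p$ has an integral optimal solution. The second assertion implies Conjecture~\ref{conj}. We show that the conjecture, and with it the second assertion, is false.

\begin{theorem}\label{counter}
There is a hypergraph $H_0$ of the above form, with ten jobs and ten machines, such that $\chi'_f(H_0)=5$ and $\chi'(H_0)=6$.
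\end{theorem}

The first assertion, whose proof takes up most of \cite{K}, is true and has a short proof.

\begin{theorem}\label{integer}
If $T$ is an integer and $S(T)$ is feasible, then the least value of $r$ over the real solutions of $S(T)$ is an integer.
\end{theorem}

The feasible values of $r$ form an interval, so the minimum stays integral when an integer lower bound is added, as in $\ell p$. From Theorem~\ref{integer} we deduce that the conjecture never fails by more than a single edge. By Theorem~\ref{counter}, that edge cannot always be saved.

\begin{theorem}\label{almost}
After deleting at most one copy of one edge, and no hyperedge, $H$ can be colored with $\lceil\chi'_f(H)\rceil$ colors. In particular, $\chi'(H)\le\lceil\chi'_f(H)\rceil+1$. If for some $\ell$ at most one job has $a_{j\ell}>0$, then $\chi'(H)=\lceil\chi'_f(H)\rceil$.
\end{theorem}

The bound $\chi'(H)\le\lceil\chi'_f(H)\rceil+1$ is not new: \cite{K} credits it to \cite{KDWK}. We use no result of those two papers, but the ideas of minimizing $r$, projecting out $x$, and passing to a network come from them. The residue count in Lemma~\ref{lower} is modeled on the periodicity theorem of Fine and Wilf \cite{FW}. The rounding in Section~\ref{round} adapts the ``gasoline puzzle'' technique for budgeted matchings of Berger, Bonifaci, Grandoni and Sch\"afer \cite{BBGS}; see also Grandoni and Zenklusen \cite{GZ}.

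Section~\ref{example} gives the counterexample. Section~\ref{prelim} collects the classical tools. Section~\ref{projection} eliminates $x$ and identifies the error in \cite{K}. Sections~\ref{intr} and~\ref{round} prove Theorems~\ref{integer} and~\ref{almost}.

\section{The counterexample}\label{example}

The jobs of $H_0$ are $g_1,g_2,k_1,k_2,p_1,p_2,q_1,q_2,s,f$, and the groups are
\[
\G_1=\{A_1,A_2,C_1,C_2,U\},\qquad \G_2=\{B_1,B_2,D_1,D_2,V\}.
\]
There are four hyperedges, $\{g_i\}\cup\G_1$ and $\{k_i\}\cup\G_2$ for $i=1,2$, each of multiplicity one. Every machine lies in three edges. Their jobs, listed with multiplicity, are
\[
\begin{array}{lll}
A_i:\ k_i,\,k_i,\,p_i\qquad & C_i:\ g_i,\,q_i,\,s\qquad & U:\ p_1,\,p_2,\,f\\[2pt]
B_i:\ g_i,\,g_i,\,p_i\qquad & D_i:\ q_i,\,q_i,\,k_{3-i}\qquad & V:\ f,\,f,\,f.
\end{array}
\]

\begin{proof}[Proof of Theorem~\ref{counter}]
Every machine has degree $5$, so $\chi'_f(H_0)\ge5$. Each row of the following table is a matching, where an entry that spans a group denotes a hyperedge.
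\[
\begin{array}{l|ccccc|ccccc|}
 &A_1&A_2&C_1&C_2&U&B_1&B_2&D_1&D_2&V\\ \hline
M(k_1)&p_1&k_2&s&q_2&p_2&g_1&g_2&q_1&k_1&f\\
M(k_2)&k_1&p_2&q_1&s&p_1&g_1&g_2&k_2&q_2&f\\
M(g_1)&k_1&k_2&g_1&s&p_2&p_1&g_2&q_1&q_2&f\\
M(g_2)&k_1&k_2&s&g_2&p_1&g_1&p_2&q_1&q_2&f\\ \hline
\text{(a)}&\multicolumn{5}{c|}{g_1}&p_1&g_2&q_1&q_2&f\\
\text{(a)}&\multicolumn{5}{c|}{g_2}&g_1&p_2&k_2&k_1&f\\ \hline
\text{(b)}&\multicolumn{5}{c|}{g_1}&\multicolumn{5}{c|}{k_1}\\
\text{(b)}&\multicolumn{5}{c|}{g_2}&\multicolumn{5}{c|}{k_2}\\ \hline
\text{(c)}&p_1&k_2&q_1&q_2&f&\multicolumn{5}{c|}{k_1}\\
\text{(c)}&k_1&p_2&g_1&g_2&f&\multicolumn{5}{c|}{k_2}\\ \hline
\end{array}
\]
Every edge or hyperedge of multiplicity $t$ occurs in exactly $2t$ rows. Giving each of the ten rows weight $1/2$ shows that $\chi'_f(H_0)=5$.

Suppose that $H_0$ has a coloring with five colors. Then every color class covers every machine, and (\ref{S1}) gives $w=r+1$.

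We claim that every class in part (d) is one of the first four rows. Such a class matches the ten machines with the ten jobs. Machine $V$ takes $f$, so $U$ takes $p_1$ or $p_2$. Exchanging the indices $1$ and $2$ in the names of jobs and machines is a symmetry of $H_0$, so assume that $U$ takes $p_1$. This forces $A_1k_1$, $B_1g_1$, and then $D_2q_2$. If $s$ is on $C_1$, then $C_2g_2$, $B_2p_2$, $A_2k_2$, $D_1q_1$ are forced in turn, and the class is $M(g_2)$. If $s$ is on $C_2$, then $C_1q_1$, $D_1k_2$, $A_2p_2$, $B_2g_2$ are forced in turn, and the class is $M(k_2)$. This proves the claim.

The edges at $U$ and at $s$ have multiplicity one. Hence none of the four rows is used twice. Moreover, each of $M(k_1),M(k_2)$ shares such an edge with each of $M(g_1),M(g_2)$. So the $w$ classes of part (d) are distinct, and either all have the form $M(k_i)$ or all have the form $M(g_i)$.

If $M(k_i)$ is a class, then it uses the only copy of $A_ip_i$. The class of the hyperedge $\{k_i\}\cup\G_2$ must cover $A_i$, and it can use neither $A_ip_i$ nor $A_ik_i$. It therefore contains a hyperedge on $\G_1$ and belongs to part (b). In the same way, if $M(g_i)$ is a class, then machine $B_i$ forces $\{g_i\}\cup\G_1$ into part (b). Thus part (b) contains $w$ different hyperedges on the same group, and $r\ge w$. This contradicts $w=r+1$, so $\chi'(H_0)\ge6$.

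Finally, six colors suffice. Take $M(k_1)$, $M(k_2)$, and one class for each hyperedge. Put $A_1k_1$ with $\{k_2\}\cup\G_2$, the other remaining edges at $\G_1$ with $\{k_1\}\cup\G_2$, and the remaining edges at $\G_2$ with $\{g_1\}\cup\G_1$.
\end{proof}

In the notation of \cite{K}, this instance has $LP=1$ and $ILP=2$.

\section{Preliminaries}\label{prelim}

A \emph{circulation} in a digraph is a real vector on the arcs, of arbitrary signs, with inflow equal to outflow at every node. Cycles and paths may traverse arcs in either direction unless they are called directed. We identify them with their vectors, which are $+1$ on forward arcs and $-1$ on backward arcs. Every circulation is a linear combination of cycles in its support. We use three classical results, see \cite{L,Sch}.

\begin{itemize}
\item \emph{K\H{o}nig's theorem.} The edges of a bipartite multigraph of maximum degree at most $d$ can be partitioned into $d$ matchings.
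\item \emph{Integrality.} The circulations that obey given integral lower and upper bounds form a polytope with integral vertices.
\item \emph{Potentials.} Let each arc $e$ have an integral cost $c_e$ and a closed, possibly unbounded, interval of allowed values. Suppose that a minimum cost circulation exists. Then there are integers $\pi(v)$ on the nodes such that, with $\bar c_e=c_e+\pi(u)-\pi(v)$ for $e=(u\to v)$, every minimum cost circulation minimizes $\bar c\cdot z$ over \emph{all} vectors $z$ with allowed values. Note that $\bar c\cdot z=c\cdot z$ when $z$ is a circulation.
\end{itemize}

From now on $T$ is an integer, and $w$ always stands for $r+T-\Delta_1-\Delta_2$.

\begin{lemma}\label{color}
An integral solution of $S(T)$ gives a coloring of $H$ with $T$ colors. An integral vector that satisfies $S(T)$, except that $y(p)=w+1$ for one job $p$, gives such a coloring of $H$ with one copy of one edge deleted.
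\end{lemma}

\begin{proof}
Put $y_{jh}$ copies of each edge in (d) and $x_{j\ell}$ copies of each hyperedge in (b). In the second case, delete from (d) one edge at $p$. Put the remaining hyperedges on $\G_1$ and the remaining edges at $\G_2$ in (a), and the rest in (c). Within each part, contract every group that carries hyperedges to a single vertex. The parts (a), (b), (c), (d) become bipartite multigraphs of maximum degrees at most $\Delta_1-r$, $r$, $\Delta_2-r$, $w$. These numbers sum to $T$, and K\H{o}nig's theorem applies to each part.
\end{proof}

\section{The projection}\label{projection}

Define
\[
\xi_{j\ell}=b(j,\ell)-y(j,\ell)+a_{j\ell}-\Delta_\ell+r,\qquad F_\ell=\sum_j\max\{0,\xi_{j\ell}\}.
\]
Then (\ref{S4}) reads $x_{j\ell}\ge\xi_{j\ell}$, and $\xi_{j\ell}$ differs from $w-y(j,\ell)$ by an integer constant.

\begin{lemma}\label{proj}
Let $r$ and $y\le b$ be given. There is an $x$ that satisfies (\ref{S4})--(\ref{S6}) if and only if, for all $j$ and $\ell$,
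\begin{gather}
\xi_{j\ell}\le a_{j\ell},\qquad \xi_{j1}+\xi_{j2}\le r, \label{P1}\\
F_\ell\le r. \label{P2}
\end{gather}
If $r$ and $y$ are integral, then $x$ can be chosen integral.
\end{lemma}

\begin{proof}
Necessity follows from $x_{j\ell}\ge\max\{0,\xi_{j\ell}\}$. Conversely, $x_{j\ell}=\max\{0,\xi_{j\ell}\}$ satisfies (\ref{S4}), (\ref{S5}) and $\sum_jx_{j\ell}\le r$. Here $x_{j1}+x_{j2}\le r$ follows from (\ref{P1}) if both terms are positive, and from (\ref{P2}) otherwise. Among all $x$ with these properties (all integral $x$, in the integral case) take one with the largest sum of entries.

Suppose that $\sum_ix_{i\ell}<r$ for some $\ell$. By (\ref{S4}) and $y\le b$, every job $j$ satisfies
\[
0\le a_{j\ell}-x_{j\ell}\le\Delta_\ell-r<\sum_i(a_{i\ell}-x_{i\ell}).
\]
Hence at least two jobs have $x_{j\ell}<a_{j\ell}$. By maximality both have $x_{j1}+x_{j2}=r$. This is impossible, since the entries of $x$ sum to less than $2r$.
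\end{proof}

Let $N$ be the digraph whose nodes are the machines, the jobs, the pairs $(j,\ell)$, and one more node $o$. Its arcs are
\[
o\to h,\qquad h\to(j,\ell)\ \text{ for }h\notin\G_\ell,\qquad (j,\ell)\to j,\qquad j\to o.
\]
We call $(j,\ell)\to j$ an \emph{$\ell$-arc}. Placing $y(h)$, $y_{jh}$, $y(j,\ell)$, $y(j)$ on the four kinds of arcs identifies the vectors $y$ with the circulations $\varphi$ in $N$. We call (\ref{S2}), (\ref{S3}) and (\ref{P1}) the \emph{arc constraints}. Each of them involves a single arc $e$ and has one of the forms
\begin{equation}\label{forms}
\varphi_e\ge0,\qquad \varphi_e\le n,\qquad w-\varphi_e\ge0,\qquad w-\varphi_e\le n,
\end{equation}
where $n$ is an integer constant. In particular, $\xi_{j1}+\xi_{j2}\le r$ has the last form, with $e=(j\to o)$. The arc constraints imply $0\le\varphi_e\le w$ on every arc. By Lemma~\ref{proj}, solving $S(T)$ amounts to finding $r$ and a circulation that satisfy the arc constraints and the two further constraints (\ref{P2}).

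\paragraph{The error in \cite{K}.}
In place of (\ref{P2}), the system $Q$ in Section~10 of \cite{K} has the conditions $\xi_{j\ell}\le r$, $\sum_j\xi_{j\ell}\le r$ and $0\le r\le\Delta_\ell$. Theorem~9 there claims that every solution of $Q$ extends to a feasible $x$. Its proof lowers $x_{j\ell}$ towards $\xi_{j\ell}$ and overlooks the bound $x_{j\ell}\ge0$. In $H_0$, take $r=1$, $w=2$, and let $y$ be the sum of $M(k_1)$ and $M(k_2)$. Then $\xi_{k_1,2}=\xi_{k_2,2}=1$, every other $\xi_{j\ell}$ is $0$ or $-1$, and $\sum_j\xi_{j\ell}=-3$ for both $\ell$. So $Q$ is satisfied, but $F_2=2>r$ and no $x$ exists.

\section{The integrality of $r$}\label{intr}

In this section we prove Theorem~\ref{integer}. Take a solution $(\varphi,r)$ with the least $r$, and suppose that $r\notin\Z$. Then $w\notin\Z$ and $w>0$. Call $\ell$ \emph{tight} if $F_\ell=r$, and let $R_\ell$ be the set of $\ell$-arcs with $\xi_{j\ell}>0$. Since $w-r$ is an integer,
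\begin{equation}\label{cong}
\sum_{e\in R_\ell}(w-\varphi_e)\equiv w\pmod 1\qquad\text{for every tight }\ell.
\end{equation}

Call a vector $z$ on the arcs \emph{admissible} if, for every arc $e$,
\begin{itemize}
\item $z_e\ge0$ when $\varphi_e\in\Z$, with equality when $\varphi_e=0$;
\item $z_e\le1$ when $w-\varphi_e\in\Z$, with equality when $\varphi_e=w$.
\end{itemize}
For example, $\varphi/w$ is an admissible circulation. Put $u_\ell(z)=\sum_{e\in R_\ell}(1-z_e)$.

Let $z$ be an admissible circulation, and replace $(\varphi,r,w)$ by $(\varphi-tz,\,r-t,\,w-t)$ for a small $t>0$. By (\ref{forms}), the arc constraints still hold. Each $\xi_{j\ell}$ decreases by $t(1-z_e)$, where $e$ is its $\ell$-arc. If $\xi_{j\ell}=0$, then $w-\varphi_e\in\Z$, so $\xi_{j\ell}$ does not become positive. Hence $F_\ell$ decreases by exactly $t\,u_\ell(z)$. The minimality of $r$ therefore shows that $(1,1)$ lies outside
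\[
\Pi=\{v\in\mathbb{R}^2:\ \text{some admissible circulation $z$ has $v_\ell\le u_\ell(z)$ for all tight $\ell$}\}.
\]

The set $\Pi$ is a non-empty rational polyhedron. It is closed downwards, and hence two-dimensional. So $(1,1)$ violates some facet-defining inequality $\lambda_1v_1+\lambda_2v_2\le\kappa$, where $\lambda_1,\lambda_2$ are coprime non-negative integers and $\lambda_\ell=0$ unless $\ell$ is tight. Put $\Lambda=\lambda_1+\lambda_2$. Let $c_e=\lambda_\ell$ for $e\in R_\ell$, and $c_e=0$ on all other arcs. With $\one$ the all-ones vector, we have
\[
\kappa=\max\{c\cdot(\one-z):\ z\text{ an admissible circulation}\},\qquad 0\le\kappa<\Lambda,
\]
where $\kappa\ge0$ follows by taking $z=\varphi/w$. The circulations that attain the maximum are those of minimum cost, and we call them \emph{optimal}. Fix an optimal $z^*$, and take $\pi$ and $\bar c$ as in Section~\ref{prelim}. On an arc with $\bar c_e\ne0$, all optimal circulations take the same value, which is an endpoint of the allowed interval.

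\begin{lemma}\label{upper}
$\kappa\le\Lambda-2$.
\end{lemma}

\begin{proof}
If $\bar c_e\ne0$, then either $z^*_e=0$ and $\varphi_e\in\Z$, or $z^*_e=1$ and $w-\varphi_e\in\Z$. In both cases $z^*_e$ and $wz^*_e-\varphi_e$ are integers. Hence $\kappa=c\cdot\one-\bar c\cdot z^*$ is an integer, and by (\ref{cong})
\[
(\Lambda-\kappa)w\equiv c\cdot(w\one-\varphi)-\kappa w=c\cdot(wz^*-\varphi)=\bar c\cdot(wz^*-\varphi)\equiv0\pmod1 .
\]
Since $w\notin\Z$, the positive integer $\Lambda-\kappa$ is not $1$.
\end{proof}

\begin{lemma}\label{lower}
$\kappa\ge\Lambda-1$.
\end{lemma}

\begin{proof}
This is clear if $\Lambda=1$, so assume that $\lambda_1,\lambda_2>0$. Then every point of the facet equals $(u_1(z),u_2(z))$ for an optimal $z$. Hence two optimal circulations have different values of $u_1$. Their difference is supported on arcs with $\bar c_e=0$ and $0<\varphi_e<w$. So some cycle $\Gamma$ made of such arcs has $\sum_{e\in R_1}\Gamma_e\ne0$.

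Walk once around $\Gamma$. Let $n_\ell$ be the number of forward arcs minus the number of backward arcs of $R_\ell$ passed so far. Since $\bar c$ vanishes on $\Gamma$, the current value of $\pi$ exceeds its starting value by
\[
\lambda_1n_1+\lambda_2n_2\equiv\lambda_1(n_1-n_2)\pmod\Lambda .
\]
At the end of the walk $\lambda_1n_1+\lambda_2n_2=0$ and $n_1\ne0$. As $\lambda_1$ is coprime to $\Lambda$, the final value of $n_1-n_2$ is a non-zero multiple of $\Lambda$. Each step changes $n_1-n_2$ by at most one, so it passes through all residues modulo $\Lambda$, and so does $\pi$. Thus $\Gamma$ has nodes $p,q$ with $\pi(q)-\pi(p)\ge\Lambda-1$.

By integrality there is a $0$--$1$ circulation $\zeta$ with $\lfloor\varphi/w\rfloor\le\zeta\le\lceil\varphi/w\rceil$. Keep only the arcs with $0<\varphi_e<w$, and reverse those with $\zeta_e=1$. The resulting digraph carries the positive circulation $|\varphi/w-\zeta|$, so each of its components is strongly connected. The nodes $p$ and $q$ are joined by $\Gamma$, so this digraph has a directed path from $p$ to $q$. Adding the corresponding path of $N$ to $\zeta$ gives an admissible $0$--$1$ vector $\zeta'$. Therefore
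\[
c\cdot z^*=\bar c\cdot z^*\le\bar c\cdot\zeta'=c\cdot\zeta'+\pi(p)-\pi(q)\le c\cdot\one-(\Lambda-1),
\]
which is the required inequality.
\end{proof}

Lemmas~\ref{upper} and~\ref{lower} contradict each other. Hence $r\in\Z$, and Theorem~\ref{integer} is proved.

\section{Coloring all edges but one}\label{round}

\begin{proof}[Proof of Theorem~\ref{almost}]
Let $T=\lceil\chi'_f(H)\rceil$. Adding weight to the empty matching in an optimal fractional coloring shows that $S(T)$ is feasible. By Theorem~\ref{integer} it has a solution $(\varphi,r)$ with $r$ and $w$ integers. We keep $r$ and $w$ fixed.

Consider the box of all vectors $\psi$ on the arcs with $\lfloor\varphi\rfloor\le\psi\le\lceil\varphi\rceil$. The arc constraints are now integer bounds on single arcs, so they hold throughout the box. Define $\xi_{j\ell}(\psi)$ and $F_\ell(\psi)$ by reading $y(j,\ell)$ from the $\ell$-arc at $j$. No $\xi_{j\ell}$ takes both signs on the box, so $F_1$ and $F_2$ are affine on it. Let $X$ be the polytope of circulations in the box. Its vertices are integral. If one of them satisfies (\ref{P2}), then Lemmas~\ref{proj} and~\ref{color} color all of $H$ with $T$ colors. Assume that none does.

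\medskip\noindent\emph{Reduction to one cycle.}
Let $\psi^*$ be a vertex of $X\cap\{F_1\le r\}$ that minimizes $F_2$. Then $F_2(\psi^*)\le F_2(\varphi)\le r$, so $\psi^*$ is not a vertex of $X$. It is therefore the point where an edge of $X$ crosses the hyperplane $F_1=r$. Name the ends of this edge $\psi^0$ and $\psi^1$ so that
\[
F_1(\psi^0)<r<F_1(\psi^1).
\]
By our assumption $F_2(\psi^0)>r$, and hence $F_2(\psi^1)<r$.

Thus each $F_\ell$ changes by at least $2$ between $\psi^0$ and $\psi^1$. The term of a job $j$ in $F_\ell$ changes by at most $1$, and by (\ref{P1}) it vanishes if $a_{j\ell}=0$. So the present case arises only if, for each $\ell$, at least two jobs have $a_{j\ell}>0$. This proves the last statement of the theorem.

Since $\psi^*$ is interior to an edge of $X$, the circulations supported on its fractional arcs form a space of dimension one. Hence $\Gamma=\psi^0-\psi^1$, whose entries are $0$ or $\pm1$, is a cycle. Choose $\mu>0$ so that $L=F_2+\mu F_1$ is constant on the edge. Then $L(\psi^0)=L(\psi^*)\le(1+\mu)r$.

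\medskip\noindent\emph{Going part of the way around.}
Call $o$ and the jobs \emph{terminals}. The cycle $\Gamma$ contains a $1$-arc, and hence a terminal. The terminals on $\Gamma$ cut it into \emph{segments}. An $\ell$-arc can occur in a segment only as the first arc, traversed backward, or as the last arc, traversed forward. No segment contains both a $1$-arc and a $2$-arc, because deleting the terminals from $N$ separates the nodes $(j,1)$ from the nodes $(j',2)$.

Starting at a terminal $p$, subtract the segments from $\psi^0$ one at a time in cyclic order. This gives a sequence of integral vectors in the box, from $\psi^0$ to $\psi^1$. Each segment changes $L$ by an amount that does not depend on $p$, and these amounts sum to zero. Choose $p$ to be a terminal at which their partial sums are largest. Then $L\le L(\psi^0)$ along the whole sequence.

Let $\psi$ be the last vector in the sequence with $F_1\le r$, and let $q$ be the terminal reached at that point. Subtracting the next segment increases $F_1$. Only a forward $1$-arc can cause an increase, so this segment ends with such an arc and the increase is exactly $1$. Hence
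\[
F_1(\psi)=r,\qquad F_2(\psi)=L(\psi)-\mu r\le r.
\]
In particular $\psi\ne\psi^0,\psi^1$, so $p\ne q$. If $q$ is a job, then the next segment, which ends with a $1$-arc, must begin with the $1$-arc at $q$. Subtracting it lowers $\xi_{q1}$ by $1$. Since $F_1$ nevertheless increases,
\begin{equation}\label{end}
\xi_{q1}(\psi)\le0\qquad\text{if $q$ is a job.}
\end{equation}

\medskip\noindent\emph{The coloring.}
Let $y_{jh}$ be the value of $\psi$ on the arc $h\to(j,\ell)$. The vector $\psi$ is a circulation minus a path from $p$ to $q$, so it conserves flow at all nodes other than these two terminals. Therefore $y(h)$, $y(j,\ell)$ and $y(j)$ equal the values of $\psi$ on the corresponding arcs, with two exceptions: $y(p)$ is larger by $1$ if $p$ is a job, and $y(q)$ is smaller by $1$ if $q$ is a job.

It follows that $y$ satisfies (\ref{P2}) and all arc constraints, except possibly $y(p)\le w$ and $\xi_{q1}+\xi_{q2}\le r$. The second of these holds as well, since (\ref{end}) gives $\xi_{q1}+\xi_{q2}\le\xi_{q2}\le F_2\le r$. The first fails by at most $1$. Lemma~\ref{proj} now supplies an integral $x$, and Lemma~\ref{color} colors $H$ with $T$ colors after deleting at most one copy of one edge. One further color suffices for that edge.
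\end{proof}

\end{document}
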